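# Overlap Graph Clustering via Successive Removal: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— When the communities of a network overlap, the nodes lying in a single community can be used to classify all the others. Ray, Ghaderi, Sanghavi and Shakkottai built an algorithm on this idea and stated that it recovers every community under three conditions. This paper gives a short proof of exact recovery under the same conditions. One subroutine has to be replaced, because the theorem is false for the algorithm as printed. The replacement asks only for an approximate answer from its convex program, so no dual certificate is needed. The only outside result used in the recovery proof is the matrix Bernstein inequality.**

## I. Introduction

Community detection asks for the densely connected groups in a graph. In a simple model of overlapping communities, two nodes are joined with probability $p$ if they have a community in common, and with probability $q<p$ otherwise. Ray, Ghaderi, Sanghavi and Shakkottai [1] studied this model when each community has some *pure nodes*, which lie in no other community. Their algorithm collects nodes of low degree, clusters them by a convex program, expands a cluster into a community, removes that community, and repeats. Their main result [1, Theorem 2] says that this recovers all communities with high probability.

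That statement is false for the printed algorithm. Degrees are recomputed after each removal, and a removal can destroy the degree gap that distinguishes the pure nodes. We therefore prove the theorem with its subroutine $FindPureNode$ replaced. The hypotheses, the inputs, the outer algorithm and the conclusion remain those of [1].

Two ideas make the proof short. First, degrees are computed only once. Second, the convex program only has to find a weight vector with three quarters of its mass on the pure nodes of one community. A vote with these weights identifies that community exactly in a held-out half of the graph. Its pure nodes in that half are then its members of lowest degree.

**Contributions:**

- We prove exact recovery in polynomial time under conditions (A1)–(A3) of [1], and in fact under weaker ones.
- We replace the exact clustering theorem imported in [1] by a deterministic lemma with a proof of a few lines.
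- We give an instance satisfying (A1)–(A3) on which the original algorithm fails.

**Related work:** Degree thresholding, the random split, voting and successive removal all appear in [1], and our Lemmas 1 and 3(c) adapt its two lemmas. We know of no later proof of its theorem. Its clustering step comes from Ailon, Chen and Xu [2], who construct a dual certificate assuming a gap in the cluster sizes. That assumption was removed by Mukherjee, Peng and Zhang [3] with spectral projections, and by Zurek and Chen [4] with a leave-one-out analysis of a semidefinite program.

Finding a set dominated by one cluster and then voting twice across a split is the strategy of [3] for disjoint communities. Our convex program is a variant of the densest subgraph relaxation of Feige and Seltser [5]. We analyze it by comparing objective values, in the manner of Guédon and Vershynin [6]. Using capped weight vectors in place of sets is standard in robust estimation; see [7].

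**Basic notations and definitions:** The graph $G=(V,E)$ has $n$ nodes and communities $V_1,\dots,V_K$ of sizes $\alpha_1,\dots,\alpha_K$. The pure nodes of $V_k$ form the set $U_k$, and we put $U=\bigcup_kU_k$ and $\Gamma=|U|$. A node in several communities is *mixed*, and a node in none is an *outlier*. The number of neighbors of $v$ in $T$ is $d_T(v)$.

Let $\delta=p-q$ and $\sigma^2=p(1-q)$. Then $\delta\le\sigma^2$, and every edge indicator has variance at most $\sigma^2$. Let $A$ be the adjacency matrix with its diagonal set to $p$, and let $\bar A=\mathbb EA$. We write $M_S$ for a principal submatrix, $\|M\|$ for the spectral norm, and $w(T)=\sum_{i\in T}w_i$.

**Organization:** Section II gives the algorithm and Section III states the results. Section IV describes the counterexample. All proofs are in Section V.

## II. Algorithm Description

### A. Overlapping Community Detection

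As in [1, Theorem 2], the input consists of $G$, the probabilities $p,q$, and a lower bound $\gamma$ on the sizes $|U_k|$. The outer algorithm is that of [1].

**Algorithm 1** $DetectOverlapComm(G,\gamma,p,q)$

1. $\widehat U_1,\dots,\widehat U_K\leftarrow FindPureNode^*(G,\gamma,p,q)$.
2. Let $\hat p$ be the average edge density within these sets, and $\hat q$ the average edge density between them. If $K=1$, take $\hat q=q$.
3. For each $k$, output
$$\widehat V_k=\widehat U_k\cup\Big\{v\notin\textstyle\bigcup_l\widehat U_l:\ d_{\widehat U_k}(v)\ge|\widehat U_k|(\hat p+\hat q)/2\Big\}.$$

Step 2 follows the verbal description in [1], whose displayed formulas for $\hat p,\hat q$ are not normalized as densities. Our proof also covers the choice $\hat p=p$, $\hat q=q$.

### B. Recovering pure node clusters

Let $m=\lceil\gamma/4\rceil$. Split $V$ into $P$ and $Q$ by independent fair coins. The subroutine uses three operations.

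**Degree thresholding.** Define
$$s(v)=\sqrt{\frac{d_P(v)}{6\log n}},\qquad f(x)=\sqrt{\frac{q(n-1)+\delta x}{12\log n}}.$$
If $v$ shares a community with exactly $n_v$ other nodes, then $s(v)$ estimates $f(n_v)$. The square root makes the error of this estimate uniform over all degrees. For a nonempty set $R$, let
$$Low(R)=\{v\in R:\ s(v)\le\min_{i\in R}s(i)+2\}.$$

**Voting.** Call a probability vector $w$ on $V$ *spread* if all its entries are at most $1/m$. The uniform vector $u_T$ on a set $T$ is spread when $|T|\ge m$. The nodes accepted by $w$ are
$$N(w)=\{v:\ (Aw)_v\ge(p+q)/2\}.$$

**Convex optimization.** Given $S\subseteq V$, solve the following program over symmetric $S\times S$ matrices:
$$\text{(CP)}\qquad\max\ \langle A_S,Y\rangle\quad\text{s.t.}\quad Y\succeq0,\quad\sum_{i,j}Y_{ij}=1,\quad0\le Y_{ij}\le\frac1m\sum_lY_{il}\ \ \forall i,j.$$
Each nonzero row of the solution, divided by its sum, is a spread vector supported on $S$. Let $Dense(S)$ be one of these vectors that maximizes $w^\top Aw$.

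**Algorithm 2** $FindPureNode^*(G,\gamma,p,q)$

1. Draw $P,Q$ and compute $s(v)$ for all $v\in V$.
2. $R\leftarrow\{v\in P:\ s(v)>f(0)+1\}$.
3. While $R\ne\emptyset$:
   - $w\leftarrow Dense(Low(R))$.
   - $T\leftarrow Low(N(w)\cap Q)$, and output $T$.
   - $R\leftarrow R\setminus N(u_T)$.

The algorithm reports failure if a step is undefined or if a round leaves $R$ unchanged.

## III. Main Results

### A. Sufficient Conditions

Let $\alpha=\min_k\alpha_k$, $\bar d=qn+\delta\max_k\alpha_k$ and $\beta=\min_{k\ne l}|V_k\setminus V_l|$. The conditions of [1] are as follows, with $C_0,C_1,C_2$ sufficiently large constants.

**(A1) Random graph model.** Edges are independent. A pair is joined with probability $p$ if it lies in a common community and with probability $q$ otherwise, where $0<q<p<1$.

**(A2) Overlap size.**
$$\beta\ge\frac{C_0\bar d}{\delta}\sqrt{\frac{\log n}{\min(\alpha p,(n-2\alpha)q)}}.$$

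**(A3) Pure nodes.**
$$\min_k|U_k|\ge\gamma\ge\max\left(\frac{C_1\sigma\sqrt\Gamma}{\delta}\log^2\Gamma,\ \frac{C_2p^2}{\delta^2q}\log n\right).$$

Since $\alpha p\le\bar d$ and $p^2/q\ge p\ge\sigma^2$, these conditions imply
$$\delta\beta\ge C\sqrt{\bar d\log n},\qquad\delta^2\gamma\ge C\sigma^2\log n,\qquad\delta\gamma\ge C\sigma\sqrt{\Gamma\log\Gamma},\tag{1}$$
with $C=1200$. The recovery proof uses only (A1), (1) and $|U_k|\ge\gamma$. Note that (1) gives $\Gamma\ge\gamma\ge C\log n$.

When $K=1$ we put $\beta=|V_1|$ and read (A2) as the first inequality in (1). Unless there are outliers, it then follows from (A3).

### B. Results

The first two lemmas are deterministic. Call a half $H\in\{P,Q\}$ *typical* if $|U_k\cap H|\ge m$ for every $k$ and $|s(v)-f(n_v)|<1$ for every $v\in H$.

**Lemma 1** *Assume (1), and let $H$ be typical.*

*(a) A node $v\in H$ has $s(v)>f(0)+1$ if and only if it is not an outlier.*

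*(b) Let $\emptyset\ne R\subseteq H$. Suppose every node of $R$ lies in some community $V_k$ with $U_k\cap H\subseteq R$. Then $U_k\cap H\subseteq Low(R)\subseteq U$ for some $k$.*

The next lemma takes the place of the clustering theorem of [2].

**Lemma 2** *Let $S\subseteq U$ contain at least $m$ nodes of one community, and suppose $\|(A-\bar A)_S\|\le\delta m/24$. Then $w=Dense(S)$ satisfies $w(U_k)\ge3/4$ for some $k$.*

The following are Theorems 1 and 2 of [1] for the corrected subroutine.

**Theorem 1** *Assume (A1)–(A3). With probability at least $1-5/n-\Gamma^{-3}$, Algorithm 2 stops after $K$ rounds and outputs $U_1\cap Q,\dots,U_K\cap Q$ in some order, and each of these sets has at least $\gamma/4$ nodes.*

**Theorem 2** *Assume (A1)–(A3). With probability at least $1-5/n-\Gamma^{-3}=1-o(1)$, Algorithm 1 outputs exactly $V_1,\dots,V_K$, in some order.*

**Remark 1** Let $p=a\log n/n$, $q=b\log n/n$ and $\beta,\gamma\ge cn$. Then (1) holds once $(a-b)^2/a\ge C^2/c^2$. Thus the proof covers the sparse regime discussed in [1, Remark 3].

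**Remark 2** A sharper norm bound improves both theorems. Let $X$ be a symmetric $d\times d$ matrix with independent centered entries in $[-1,1]$, whose variances sum to at most $\nu$ in each row. Then $\Pr(\|X\|\ge4\sqrt\nu+t)\le de^{-t^2/c}$ for an absolute constant $c$ [8, Corollary 3.12 and Remark 3.13]. Use this in Lemma 3(b) below with $t=\sqrt{2c\log n}$, noting that $\delta\gamma\ge C\log n$. For a larger $C$, the factor $\log\Gamma$ can then be dropped from (1), and the failure probability becomes $O(1/n)$.

Some change to the original subroutine is necessary.

**Proposition 1** *For any constants in (A2) and (A3), there are instances with $K=3$ satisfying (A1)–(A3) on which the original algorithm of [1], given the true $p,q$, outputs only two sets with probability $1-o(1)$.*

### C. Performance Comparison

- The argument in [1] relies on the exact clustering guarantee of [2]. That guarantee needs a gap in cluster sizes and a cluster of size at least of order $\delta^{-2}$. Condition (A3) supplies neither, and Lemma 2 needs neither.
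- The analyses in [3], [4] control spectral projections or the exact form of an optimizer. Lemma 2 uses only the inequality $|\langle M,Y\rangle|\le\|M\|\operatorname{tr}Y$ for $Y\succeq0$.
- The original algorithm solves a convex program for every degree threshold in every round. On the event of Theorem 1, Algorithm 2 solves $K$ programs in total, each on at most $\Gamma$ nodes.

## IV. A Synthetic Instance

A round of the original subroutine splits the *remaining* nodes $V'$ into random halves $P,Q$. It raises $\theta$ until the routine of [2] finds a cluster of size at least $\gamma/4$ in $\{i\in P:d_Q(i)\le\theta\}$. It then removes every node adjacent to at least a fraction $(p+q)/2$ of that cluster. The supplied $p,q$ are used throughout the two rounds that concern us.

Take $p=3/4$, $q=1/4$ and $\gamma=\lceil C'\log n\rceil$, with $C'$ a large constant. There are three communities, each with exactly $\gamma$ pure nodes. The other nodes form sets $M_{12},M_{13},M_{23}$, where $M_{kl}$ lies in $V_k$ and $V_l$ only. Let $|M_{12}|=|M_{13}|=\lfloor n/5\rfloor$, so that $|M_{23}|\sim3n/5$. Then $\alpha\sim2n/5$, $\beta\ge n/5$ and $\Gamma=3\gamma$, so (A2) and (A3) hold for large $n$.

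The first round removes $V_1$, which leaves $U_2\cup U_3\cup M_{23}$. The expected degrees in this graph differ by $O(\log n)$, while their fluctuations have order $\sqrt n$. As we verify at the end of Section V, the second round therefore selects mixed nodes and merges $V_2$ with $V_3$.

## V. Proofs

**Proof of Lemma 1**

Let $0\le x\le\max_k\alpha_k$. Since $\beta\le\alpha$, both $f(x)$ and $f(x+\beta/2)$ are at most $\frac12\sqrt{\bar d/\log n}$. Their squares differ by $\delta\beta/(24\log n)$. Hence
$$f(x+\beta/2)-f(x)\ge\frac{\delta\beta}{24\sqrt{\bar d\log n}}\ge4.\tag{2}$$

(a) An outlier has $n_v=0$, so $s(v)<f(0)+1$. Any other node has $n_v\ge\alpha-1\ge\beta/2$, so $s(v)>f(0)+3$ by (2).

(b) Let $v\in R$ be mixed. Choose $k$ with $v\in V_k$ and $U_k\cap H\subseteq R$, and take $i\in U_k\cap H$. Then $n_i=\alpha_k-1$ and $n_v\ge n_i+\beta$, so (2) gives $s(v)>s(i)+2$. Thus $Low(R)\subseteq U$.

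In particular, a minimizer of $s$ on $R$ lies in some $U_k$, and the hypothesis gives $U_k\cap H\subseteq R$. All nodes of $U_k\cap H$ have scores within $1$ of $f(\alpha_k-1)$, so they all lie in $Low(R)$. ∎

**Proof of Lemma 2**

For feasible $Y$, let $\phi(Y)$ be the sum of $Y_{ij}$ over ordered pairs $i,j$ in a common community. All nodes of $S$ are pure, so $\langle\bar A_S,Y\rangle=q+\delta\phi(Y)$. The constraints give $\operatorname{tr}Y\le1/m$, and therefore
$$|\langle A_S,Y\rangle-q-\delta\phi(Y)|\le\|(A-\bar A)_S\|\operatorname{tr}Y\le\delta/24.$$
It follows that for feasible $Y,Y'$,
$$\langle A_S,Y\rangle\ge\langle A_S,Y'\rangle\quad\Longrightarrow\quad\phi(Y)\ge\phi(Y')-1/12.\tag{3}$$
For any spread vector $z$ on $S$, the matrix $zz^\top$ is feasible and $\phi(zz^\top)=\sum_kz(U_k)^2$.

Take $z$ uniform on $m$ nodes of one community. By (3), the optimizer $Y$ has $\phi(Y)\ge11/12$. Now $\phi(Y)$ is an average, weighted by the row sums, of the mass that normalized row $i$ puts on the community of $i$. So some normalized row puts mass at least $11/12$ on one community. The selected row $w$ has objective value at least as large as this one, and a second use of (3) gives
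$$\max_kw(U_k)\ge\sum_kw(U_k)^2\ge\Big(\frac{11}{12}\Big)^2-\frac1{12}>\frac34.\qquad∎$$

We use Bernstein's inequality in the following form [9, Theorem 1.4]. Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|\le1$ and $\|\sum_i\mathbb EX_i^2\|\le\nu$. Then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2d\exp\Big(-\frac13\min(x^2/\nu,\ x)\Big).\tag{4}$$
The case $d=1$ is the usual scalar inequality.

**Lemma 3** *Assume (A1), (1) and $|U_k|\ge\gamma$ for all $k$.*

*(a) Both halves are typical with probability at least $1-3/n$.*

*(b) $\|(A-\bar A)_U\|\le\delta m/24$ with probability at least $1-\Gamma^{-3}$.*

*(c) For a fixed spread vector $w$ and a fixed node $v$, with probability at least $1-n^{-3}$,*
$$|(Aw)_v-(\bar Aw)_v|<\delta/5.\tag{5}$$

*Proof:* (a) Apply (4) to $|U_k\cap P|$ with $x=\nu=|U_k|/4$. Both halves contain at least $|U_k|/4$ nodes of $U_k$, and hence at least $m$, except with probability $2e^{-\gamma/12}\le n^{-2}$.

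Over the coins and the edges together, $D=d_P(v)$ is a sum of independent Bernoulli variables. Its mean is $\mu=t^2f(n_v)^2$, where $t^2=6\log n$. If $|s(v)-f(n_v)|\ge1$, then $|\sqrt D-\sqrt\mu|\ge t$, and so $|D-\mu|\ge t\max(t,\sqrt\mu)$. By (4) with $\nu=\mu$, this has probability at most $2e^{-t^2/3}=2n^{-2}$. Sum over $k$ and $v$.

(b) Write the matrix as a sum with one term for each pair of pure nodes. Apply (4) with $\nu=\sigma^2\Gamma$ and $x=\delta m/24\le\nu$. By (1), $x^2/(3\nu)\ge5\log\Gamma$.

(c) Apply (4) to $\sum_jmw_j(A_{vj}-\bar A_{vj})$. Since $\sum_jw_j^2\le1/m$, we may take $\nu=\sigma^2m$ and $x=\delta m/5\le\nu$. By (1), $x^2/(3\nu)\ge4\log n$. ∎

**Proof of Theorem 1**

Suppose $w(U_k)\ge3/4$. Then $(\bar Aw)_v\ge q+3\delta/4$ for $v\in V_k$, and $(\bar Aw)_v\le q+\delta/4$ for $v\notin V_k$. So whenever (5) holds for $(w,v)$,
$$v\in N(w)\iff v\in V_k.\tag{6}$$

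*An ideal run.* Reveal the split and the edges inside $P$. Suppose that $P$ is typical and that $\|(A-\bar A)_{U\cap P}\|\le\delta m/24$. Both properties depend only on what has been revealed, and the norm bound passes to principal submatrices.

Start from $R_1=P\cap\bigcup_kV_k$. While $R_t\ne\emptyset$, define
$$w_t=Dense(Low(R_t)),\qquad R_{t+1}=R_t\setminus V_{k_t},$$
where $k_t$ is the index with $w_t(U_{k_t})\ge3/4$.

This index exists. Removing a community removes no pure node of any other, so $R_t$ contains $U_k\cap P$ for every community $k$ not yet removed. Each node of $R_t$ lies in such a community. Hence Lemma 1(b) applies to $R_t$, and Lemma 2 applies to $Low(R_t)$. Since $U_{k_t}$ meets $R_t$, each step removes a new community. The ideal run therefore has exactly $K$ steps.

*Concentration.* The vectors $w_t$ are supported on $P$ and are independent of the edges between $P$ and $Q$. Lemma 3(c) thus applies conditionally to each pair $(w_t,v)$ with $v\in Q$. Conditioning on the split alone, it also applies to each pair $(u_{U_k\cap Q},v)$ with $v\in V$, provided $|U_k\cap Q|\ge m$.

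There are at most $2n^2$ such pairs. With probability at least $1-5/n-\Gamma^{-3}$, the events of Lemma 3(a) and (b) hold and (5) holds for all these pairs. Assume this from now on.

*The actual run.* By Lemma 1(a), Algorithm 2 starts from $R_1$. Suppose round $t$ starts from $R_t$, and write $k=k_t$. The algorithm computes $w_t$, and (6) gives $N(w_t)\cap Q=V_k\cap Q$. Lemma 1(b) then gives $T=Low(V_k\cap Q)=U_k\cap Q$. By (6) again, $N(u_T)=V_k$, so the round ends with $R_{t+1}$. The actual run thus follows the ideal one and outputs the stated sets. ∎

**Proof of Theorem 2**

Work on the same event, and relabel so that $\widehat U_k=U_k\cap Q$. Write $u_k=u_{\widehat U_k}$. By (5), $(Au_k)_v$ is within $\delta/5$ of $p$ for $v\in V_k$, and within $\delta/5$ of $q$ otherwise.

Averaging over $v\in\widehat U_l$ with $l\ne k$ gives $|\hat q-q|<\delta/5$. Averaging over $v\in\widehat U_k$ shows that the edge density $\rho_k$ of $\widehat U_k$ satisfies $(1-1/|\widehat U_k|)\,|\rho_k-p|<\delta/5$. Since $|\widehat U_k|\ge5$, we get $|\hat p-p|<\delta/4$.

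The threshold $(\hat p+\hat q)/2$ therefore lies between $q+\delta/4$ and $p-\delta/4$. For $v\notin\bigcup_l\widehat U_l$ we have $d_{\widehat U_k}(v)/|\widehat U_k|=(Au_k)_v$, so $v$ is assigned to $\widehat V_k$ exactly when $v\in V_k$. The nodes of $\bigcup_l\widehat U_l$ are pure and are assigned only to their own community. ∎

**Proof of Proposition 1**

Use the instance of Section IV. From [2, Theorem 1 and Algorithm 1] we need only the case of a single cluster: for fixed $p>q$, the clustering routine applied to $G(t,p)$ returns the whole vertex set with probability tending to $1$ as $t\to\infty$.

Consider a round of the original subroutine on a fixed set $V'$, equal either to $V$ or to $V\setminus V_1$. Let $T$ be the first thresholded set with at least $\gamma/4$ nodes. The assertions below hold with probability $1-o(1)$.

*If $V'=V$, then $T\subseteq U_1$.* Nodes of $U_1\cap P$ have $d_Q=(0.225+o(1))n$, while all other nodes of $P$ have $d_Q\ge(0.325-o(1))n$. Also $|U_1\cap P|\ge\gamma/4$.

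*If $V'=V\setminus V_1$, then $T\subseteq M_{23}$.* Given the split, the degrees $d_Q(i)$ for $i\in M_{23}\cap P$ are independent copies of $D\sim\mathrm{Bin}(|Q|,p)$. The degree of a pure node stochastically dominates $D-\gamma$. Let $\theta$ be the least integer with $\Pr(D\le\theta)\ge n^{-1/2}$. Every atom of $D$ has mass $O(n^{-1/2})$, so $\Pr(D\le\theta+\gamma)=O(\gamma n^{-1/2})$. The probability that some pure node of $P$ has degree at most $\theta$ is thus $O(\gamma^2n^{-1/2})=o(1)$. On the other hand, $\Omega(\sqrt n)$ mixed nodes of $P$ have degree at most $\theta$, which is more than $\gamma/4$.

*The nodes removed.* In either case, condition on the split and on the counts $d_{Q\cap V_1}(i)$ and $d_{Q\setminus V_1}(i)$ for all $i\in P$. These determine $T$ and affect only edges between $P$ and $Q$. So $T$ induces a copy of $G(|T|,p)$, and the routine returns $T$.

For a fixed node $j$, the edges from $j$ to $T$ remain independent under this conditioning. Each of $Q\cap V_1$ and $Q\setminus V_1$ is empty or of linear size, and a node of $T$ has a constant edge probability on each. The counts are within $o(n)$ of their means, so by symmetry every edge from $T$ keeps its original probability up to $o(1)$. By (4) and a union bound, with $C'$ large, $T$ accepts exactly the nodes that share a community with its members. These form $V_1$ in the first case and $V_2\cup V_3$ in the second.

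The conclusions for the two cases hold together with probability $1-o(1)$. The first round then leaves $V\setminus V_1$, and the second leaves nothing. Only two sets are output. ∎

## VI. Conclusion

The conditions of [1] do suffice for exact recovery by successive removal, although the printed algorithm can fail under them. Keeping the original degrees preserves the separation between pure and mixed nodes in every round. With that separation available, an approximate answer from the convex program is enough, and the analysis reduces to two deterministic lemmas and Bernstein's inequality.

## References

[1] A. Ray, J. Ghaderi, S. Sanghavi, and S. Shakkottai. Overlap graph clustering via successive removal. In *Proc. 52nd Allerton Conference on Communication, Control, and Computing*, 2014.

[2] N. Ailon, Y. Chen, and H. Xu. Breaking the small cluster barrier of graph clustering. arXiv:1302.4549, 2013.

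[3] C. S. Mukherjee, P. Peng, and J. Zhang. Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle. arXiv:2202.08522, 2022.

[4] M. Zurek and Y. Chen. Gap-free clustering: Sensitivity and robustness of SDP. arXiv:2308.15642, 2023.

[5] U. Feige and M. Seltser. On the densest $k$-subgraph problem. Technical report, Weizmann Institute of Science, 1997.

[6] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. arXiv:1411.4686, 2014.

[7] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. arXiv:1703.04940, 2017.

[8] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4):2479–2506, 2016.

[9] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.
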